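# Local Learning Rules Store $N^{1/(2m-1)+o(1)}$ Patterns with $m$ Coding Levels in Prescribed Numbers

Claude

*Autonomous unpublished manuscript*

**We determine how the number of coding levels limits the capacity of a network of $N$ binary neurons with binary synapses and a common threshold. The levels are fixed as $N$ grows, and the number of patterns at each level is prescribed. The learning rule may be tuned to these numbers but does not know the order of presentation. It is otherwise arbitrary, provided each synapse uses only the training inputs of its two neurons and its own randomness. With $m$ levels, each carrying a positive fraction of the patterns, the largest number of patterns that can all be made exact fixed points with probability tending to one is $N^{1/(2m-1)}$, up to a factor $O(\log^2N)$. If only the patterns of $r$ specified levels are required, the exponent is $1/(m+r-1)$. The upper bounds allow any number of metastates and any global inhibition. The exponents are attained with linear inhibition by a covariance rule with a presynaptic gain. For prescribed levels spread over an interval, the capacity at failure probability $N^{-3}$ is $\exp\Theta(\sqrt{\log N})$. For two levels drawn independently, no power of $N$ is stored with probability tending to one, yet the expected number of retrieved patterns can be at least a constant times $N^{1/4}/\log N$.**

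## 1 Introduction

Amit and Huang (2010) extended the learning model of Amit and Fusi (1994) to patterns with several coding levels. They showed that inhibition proportional to network activity lets one threshold serve all levels, and they illustrated this with two levels and with an interval of levels. Their analysis also exposes an obstacle. Synapses onto the same neuron are correlated, so part of the noise in the field does not average out as the network grows. For one level, Ben Dayan Rubin and Fusi (2007) had designed a rule that removes the correlation. Amit and Huang note that this device fails with multiple levels, and they leave networks with metastates for later work. We ask how much any local rule can achieve, and whether the number of levels matters.

With one fixed level, the covariance rule has nearly linear capacity (Tsodyks & Feigel'man, 1988; Dayan & Willshaw, 1991), even with binary synapses (Sompolinsky, 1986; Feng & Brunel, 2021). For several levels, the closest work is that of Chechik, Meilijson, and Ruppin (2001). Their signal-to-noise analysis of additive rules gives an essentially bounded capacity unless the incoming synapses are uncorrelated. They handle multiple levels by a nonlocal correction of all the weights onto a neuron. Savin, Dayan, and Lengyel (2013) instead compensate for synaptic correlations in the retrieval dynamics. Nonlinear local rules have been derived and compared (Knoblauch, 2011; Lansner, Knoblauch, Ravichandran, & Herman, 2026), and Lahiri and Ganguli (2013) bound the memory curves of synapses with metastates. To our knowledge, this literature contains no local rule that stores a power of $N$ patterns at two fixed levels with a common threshold, and no upper bound that distinguishes two levels from three.

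We give both. Our main setting conditions the mixture model of Amit and Huang on the number of patterns at each level, and lets the rule depend on these numbers. Suppose there are $m$ fixed levels, each with a positive share of the patterns, and all patterns of $r$ specified levels must be exact fixed points with probability tending to one. Propositions 3 and 4 show that the optimal capacity $P^*$ satisfies

$$c\,\frac{N^{1/(m+r-1)}}{\log^2N}\le P^*\le C\,N^{1/(m+r-1)}.\tag{1.1}$$

When every pattern is required, the exponents for one, two, and three levels are $1$, $1/3$, and $1/5$.

The exponent counts the zeros of a polynomial. For any polynomial $A$, we construct a rule in which the interference between patterns of levels $a$ and $b$ is the divided difference of $A$ at $a,b$. It vanishes if $A$ has a zero at every level and a double zero at every required level. Each additional zero costs about a factor $\sqrt P$ in the signal, where $P$ is the number of patterns. The upper bound shows that no local rule avoids this cost. Its proof uses the symmetrization of Minsky and Papert (1969) and elementary Fourier analysis on product spaces (O'Donnell, 2014). The construction uses unbiased polynomial estimators, as does the method of moments for mixtures, where the number $2m-1$ also appears (Wu & Yang, 2020).

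Section 2 describes the model. Section 3 gives the rule and section 4 the upper bound. In section 5 we treat an interval of levels and then independently drawn levels. Two proofs are deferred to the appendix.

## 2 Network Setup

Throughout, $N$ is sufficiently large. Positive constants $c,C$ may change from line to line and depend only on parameters declared to be fixed.

**2.1 Stimuli.** Fix $0<f_-<f_+<1$. We are given a *list* of $P$ coding levels in $[f_-,f_+]$, with repetitions allowed. Let $F=(F_1,\dots,F_P)$ be a uniformly random ordering of the list. Given $F$, the inputs $\xi_i^{(p)}$, for $i\le N$ and $p\le P$, are independent Bernoulli($F_p$) variables. The *history* of neuron $i$ is $\xi_i=(\xi_i^{(1)},\dots,\xi_i^{(P)})$.

In the *$m$-level model*, we fix a set $\mathcal A$ of $m\ge1$ levels, a subset $\mathcal B$ of size $r\ge1$, and $\rho>0$. The list takes values in $\mathcal A$ and contains each level at least $\rho P$ times. Patterns with $F_p\in\mathcal B$ are called *targets*. In this model we write

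$$k=m+r-1.$$

**2.2 Local Learning.** A *local rule* is a function $\Phi:\{0,1\}^P\times\{0,1\}^P\to[0,1]$. Given the stimuli, the synapses $J_{ij}\in\{0,1\}$, $i\ne j$, are independent, with

$$\mathsf P(J_{ij}=1\mid\xi,F)=\Phi(\xi_i,\xi_j).$$

The rule may depend on $N$ and on the list, but not on its order. This definition covers the two-state rule with independent initial states, any system of metastates, time-dependent transition probabilities, and independent random deletion of synapses.

**2.3 Dynamics and Recall.** We use the asynchronous dynamics of Amit and Huang. In state $\zeta\in\{0,1\}^N$, a uniformly chosen neuron $i$ is set to

$$\mathbf 1[h_i(\zeta)-\eta\bar\zeta>\theta],\qquad h_i(\zeta)=\frac1N\sum_{j\ne i}J_{ij}\zeta_j,\qquad\bar\zeta=\frac1N\sum_j\zeta_j.\tag{2.1}$$

Fix $\epsilon_+\in[0,1)$. A cue is formed by silencing each selective neuron of a pattern independently with probability $\epsilon_+$. The pattern is *recalled* if, with $\eta=1/2$ and $\theta=0$, it is a fixed point and the dynamics reaches it from its cue.

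The upper bounds use a weaker requirement. A pattern is *separated* if it induces a strictly larger field at each selective neuron than at each nonselective neuron. This is necessary for it to be a fixed point under any threshold and inhibition common to all neurons, even if these are chosen anew for each pattern.

Write $\mathsf E_p$ for expectation over a history $y$ with independent Bernoulli($F_q$) coordinates, conditional on $y_p=1$.

**Proposition 1.** *Fix $F$, with $P\le N$. Call a history $x$ good if*

$$(2x_p-1)\big(\mathsf E_p\Phi(x,y)-\tfrac12\big)\ge\tau>0\quad\text{for every target }p.$$

*If $\xi_1$ is good with probability at least $1-N^{-5}$, and $N\tau^2\ge C\log N$ for a sufficiently large $C$, then all targets are recalled with probability at least $1-N^{-3}$.*

**Proof.** Generate the cue by restricting $\xi^{(p)}$ to an independent random set $Y_0$ of neurons, of density $1-\epsilon_+$. Except with exponentially small probability, $|Y_0|\ge cN$. Let $Y_t$ consist of $Y_0$ and all neurons updated by time $t$. There are at most $N+1$ distinct sets $Y_t$, and they are independent of the stimuli and synapses.

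In the state $\zeta=\xi^{(p)}\mathbf 1_{Y_t}$, the quantity $N(h_i-\bar\zeta/2)$ is within $1/2$ of

$$\sum_{j\in Y_t\setminus\{i\}}(J_{ij}-\tfrac12)\xi_j^{(p)}.$$

Given $\xi_i=x$, the terms are independent and bounded, with mean $F_p(\mathsf E_p\Phi(x,y)-1/2)$. For good $x$, Hoeffding's inequality bounds the probability of a wrong update by $e^{-cN\tau^2}\le N^{-8}$. Take a union bound over $i$, $p$, and the sets $Y_t$. Outside the resulting event, induction shows that the state at time $t$ is $\xi^{(p)}\mathbf 1_{Y_t}$. It equals $\xi^{(p)}$ from the time every neuron has been updated. ∎

## 3 A Covariance Rule with Presynaptic Gain

**3.1 Mean Fields.** For histories $x,y$, put $|y|=\sum_qy_q$, $\bar x=|x|/P$, and

$$\Gamma(x,y)=\sum_q(x_q-\bar x)y_q=x\cdot y-\frac{|x||y|}{P}.$$

For an integer $n$, define $e_l(n)$ by the power series

$$\sum_{l\ge0}e_l(n)w^l=\frac{(1-w)^{n-1}}{\prod_{q=1}^P(1-F_qw)}.\tag{3.1}$$

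These coefficients depend on the list but not on its order. For any $k\ge1$ and any polynomial $A(t)=\sum_{l=0}^{k+1}A_lt^l$, define the *gain*

$$G(n)=\sum_{l=1}^kA_{l+1}\,e_{l-1}(n-1).$$

Write $A[a,b]=(A(a)-A(b))/(a-b)$, with $A[b,b]=A'(b)$.

**Proposition 2.** *For every ordering $F$, every $x$, and every $p$,*

$$\mathsf E_p\big[\Gamma(x,y)G(|y|)\big]=(x_p-\bar x)A[1,F_p]+\sum_{q\ne p}(x_q-\bar x)A[F_q,F_p].\tag{3.2}$$

**Proof.** Put $n=|y|$ and $g(n)=\sum_{l=0}^kA_{l+1}e_l(n)$. Equation 3.1 gives $e_0=1$ and $e_l(n-1)-e_l(n)=e_{l-1}(n-1)$ for $l\ge1$. Hence $g(n-y_q)=g(n)+y_qG(n)$. Since $\sum_q(x_q-\bar x)=0$,

$$\Gamma(x,y)G(n)=\sum_q(x_q-\bar x)\,g(n-y_q).$$

Each coordinate $s\ne p$ satisfies $\mathsf E_p(1-w)^{y_s}=1-F_sw$, which cancels one factor of the denominator in equation 3.1. Thus, for $q\ne p$,

$$\sum_l\mathsf E_p\,e_l(n-y_q)\,w^l=\frac1{(1-F_qw)(1-F_pw)}.\tag{3.3}$$

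For $q=p$, the same identity holds with $1-w$ as the first factor. The coefficient of $w^l$ in $1/((1-aw)(1-bw))$ is the divided difference of $t^{l+1}$ at $a,b$. So $\mathsf E_pg(n-y_q)$ is $A[F_q,F_p]$ for $q\ne p$ and $A[1,F_p]$ for $q=p$. ∎

We also need the size of the coefficients. If $R\ge\max(2,\sqrt P)$, $-1\le n\le P$, and $|n-\sum_qF_q|\le R+1$, then

$$|e_l(n)|\le e^5R^l.\tag{3.4}$$

Indeed, $|\log(1-aw)+aw|\le|w|^2$ for $0\le a\le1$ and $|w|\le1/2$. On the circle $|w|=1/R$, the right side of equation 3.1 therefore has modulus at most $\exp\{(R+2)/R+(2P+2)/R^2\}\le e^5$. Cauchy's estimate gives equation 3.4. The choice $R=P$ covers every $n\in[-1,P]$.

**3.2 Selection of the Gain.** In the $m$-level model, take

$$A(t)=\prod_{a\in\mathcal A}(t-a)\prod_{b\in\mathcal B}(t-b).\tag{3.5}$$

Its degree is $k+1$, and $A[a,b]=0$ for all $a\in\mathcal A$, $b\in\mathcal B$. For a target, the entire sum in equation 3.2 vanishes, while $A[1,F_p]\ge A(1)>0$. It remains to turn $\Gamma G$ into a probability without losing too much signal.

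**Proposition 3.** *In the $m$-level model, suppose $\log^2N\le P\le cN^{1/k}/\log^2N$, with $c$ sufficiently small. There is a local rule, depending only on the counts $|x|$, $|y|$, and $x\cdot y$, that recalls all targets with probability at least $1-N^{-3}$. This holds for every ordering of the list.*

**Proof.** Fix $F$. The covariance $\Gamma$ concentrates near

$$V=\sum_qF_q^2-\frac1P\Big(\sum_qF_q\Big)^2,$$

so we first center it. By the case $q=p$ of equation 3.3, $\mathsf E_pG(|y|)$ is a polynomial in $F_p$ whose coefficients depend only on $A$. Let $\sum_{l<r}\gamma_lt^l$ interpolate this polynomial on $\mathcal B$, and put $\beta(n)=\sum_{l<r}\gamma_le_l(n)$. The cancellation used in equation 3.3 also gives $\mathsf E_pe_l(|y|)=F_p^l$. Hence $\mathsf E_p\beta(|y|)=\mathsf E_pG(|y|)$ for targets. Define

$$K(x,y)=(\Gamma(x,y)-V)\,G(|y|)+V\beta(|y|).$$

For every target,

$$\mathsf E_pK(x,y)=(x_p-\bar x)A[1,F_p].\tag{3.6}$$

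Let $R=2\sqrt{P\log N}$. For two independent histories, all three counts are within $R$ of their means, except with probability $6N^{-8}$. On this event $|\Gamma-V|\le3R$, and equation 3.4 gives

$$|K|\le C(R^k+VR^{r-1})\le\Lambda:=C'R^k.$$

The last step uses $V=0$ if $m=1$, and $V\le R^2$ with $r+1\le k$ if $m\ge2$. For arbitrary histories, equation 3.4 gives $|K|\le CP^k\le CN$. The rule is

$$\Phi(x,y)=\frac12+\frac{K(x,y)}{2\Lambda}\,\mathbf 1[|K(x,y)|\le\Lambda].\tag{3.7}$$

By Markov's inequality, $\mathsf P(|K|>\Lambda\mid x)\le N^{-2}$ outside a set of histories $x$ of probability $6N^{-6}$. When this bound holds, truncation changes equation 3.6 by at most $C/N$. Since $P\ge\log^2N$, we also have $c\le\bar x\le1-c$ except with probability $N^{-6}$. Thus a history is good with probability at least $1-N^{-5}$, with $\tau=c/\Lambda$.

Finally, $N\tau^2\ge cN/(P\log N)^k$. This exceeds the multiple of $\log N$ required in proposition 1 when the constant in the bound on $P$ is small enough. ∎

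As an example, take $\mathcal A=\mathcal B=\{a,b\}$ and write $Z=n-2-\sum_qF_q$. The gain is

$$G(n)=\tfrac12\Big(Z^2-\sum_qF_q(1-F_q)\Big)+\big(2a+2b-\tfrac12\big)Z+a^2+4ab+b^2.$$

It is positive when the total presynaptic activity is more than about one standard deviation from its mean, and negative otherwise. This mixture of Hebbian and anti-Hebbian learning stores $N^{1/3-o(1)}$ patterns.

## 4 Capacity Bound for All Local Rules

**Proposition 4.** *In the $m$-level model there are constants $C,\delta>0$ such that, if $P\ge CN^{1/k}$, every local rule fails to separate some target with probability at least $\delta$.*

We compare the mean fields of two neurons as functions of the levels of a few randomly chosen patterns. Terms of degree $k$ or more in these levels have size $O(P^{-k/2})$. Terms of lower degree cannot give the correct sign for every ordering. The signal must therefore come from the small terms, and it must exceed a noise of order $N^{-1/2}$.

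**4.1 Comparing Two Neurons.** Let $x=\xi_1$, $x'=\xi_2$, $s_p=x_p-x_p'$, and $U_\pm=\{p:s_p=\pm1\}$. Put

$$\varphi(y)=\Phi(x,y)-\Phi(x',y),\qquad\omega(y)=\mathsf P(J_{1j}\ne J_{2j}\mid x,x',\xi_j=y),\quad j\ge3.$$

Then $\varphi^2\le|\varphi|\le\omega\le1$. For $z\in[0,1]^P$, let $\psi(z)$ and $\Omega(z)$ be the means of $\varphi$ and $\omega$ when the $y_p$ are independent Bernoulli($z_p$). Both are multilinear polynomials determined by $x,x'$. Write $z^{p\to1}$ for $z$ with coordinate $p$ replaced by 1. Let $\operatorname{err}(F)$ be the probability, given $x,x',F$, that some target is not separated.

For a target $p\in U_+\cup U_-$, set

$$X=\sum_{j\ge3}W_j,\qquad W_j=s_p(J_{1j}-J_{2j})\xi_j^{(p)}.$$

Separation forces $X\ge1$, because the omitted connection between neurons 1 and 2 can only favor the nonselective one. Given $x,x',F$, the $W_j$ are independent and identically distributed in $\{-1,0,1\}$, with

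$$\mathsf EW_j=F_p\,s_p\psi(F^{p\to1}),\qquad\mathsf EW_j^2=F_p\,\Omega(F^{p\to1})\le\Omega(F).\tag{4.1}$$

**Proposition 5.** *If $\operatorname{err}(F)\le\delta_0:=1/1600$ and $p\in U_+\cup U_-$ is a target, then*

$$\Omega(F)\ge\frac1{2N},\qquad s_p\psi(F^{p\to1})\ge\frac1{20}\sqrt{\frac{\Omega(F^{p\to1})}N}.$$

**Proof.** This is a fourth-moment estimate, given in the appendix.

As $P$ grows, $|U_\pm|\ge cP$ with probability $1-o(1)$. On this event, draw ordered samples $S_\pm\subset U_\pm$ of size $L$, uniformly without replacement and independently of $F$ given $x,x'$. Let $S=S_+\cup S_-$, identified with $2L$ labeled slots. For $z\in[0,1]^S$, let $F[z]$ denote $F$ with its coordinates in $S$ replaced by $z$. We use two properties of this sample.

*Exchangeability.* Every $p\in S$ contributes the same function $F_p(1-F_p)$ to the likelihood of $x,x'$. Hence, given $x,x',S$ and the levels outside $S$, all orderings of the levels in $S$ are equally likely.

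*Approximation by low degree.* Expand $\psi(z)=\sum_Ic_I\prod_{q\in I}(z_q-F_q)$. Let $\nu$ be the minimum of $f(1-f)$ on $[f_-,f_+]$. The products $\prod_{q\in I}(y_q-F_q)$ are orthogonal, so

$$\sum_Ic_I^2\,\nu^{|I|}\le\mathsf E\varphi(y)^2\le\Omega(F).$$

Let $\chi$ be the part of the expansion with $I\subset S$ and $|I|<k$. For all $z\in[0,1]^S$,

$$|\psi(F[z])-\chi(z)|\le\mathcal R:=\sum_{I\subset S,\ |I|\ge k}|c_I|.\tag{4.2}$$

A given set of size $l$ lies in $S$ with probability at most $(CL/P)^l$, and $S$ has at most $(2L)^l$ subsets of that size. Apply Cauchy–Schwarz for each $l\ge k$ and sum the geometric series. If $L^2/P$ is small, this gives

$$\mathsf E[\mathcal R\mid x,x',F]\le2\,(CL^2/P)^{k/2}\sqrt{\Omega(F)},\tag{4.3}$$

where $C$ does not depend on $k$ or $L$.

**4.2 Polynomials of Low Degree.** Consider $L$ pairs of levels $(a_l,b_l)$ and signs $\sigma\in\{\pm1\}^L$. If $\sigma_l=1$, assign $b_l$ to $S_+$ and $a_l$ to $S_-$. Otherwise do the reverse. Place the assigned levels in uniformly random order within $S_+$ and within $S_-$, obtaining $z\in[0,1]^S$.

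For a multilinear polynomial $\chi$, let $H_i^\pm(\sigma)$ be the average of $\chi(z^{p\to1})$ over these placements, where $\sigma_i$ is set to $\pm1$ and $p$ is the position of $b_i$. The desired signs are $H_i^+>0>H_i^-$. Below, $\|\cdot\|$ is the $L^2$ norm for uniform $\sigma$.

**Proposition 6.** *Let $k\ge2$, $d>0$, and $\kappa\ge1$. Designate at most $k$ of the pairs as probes. Suppose the other pairs include one or more groups, each consisting of at least $n$ pairs with $|a_l-b_l|\ge d$. Suppose also that, however one pair $l$ is selected from each group, each of $1,u,\dots,u^{k-2}$ agrees modulo $u^{k-1}$ with a linear combination of the series*

$$\varrho_{il}(u)=\frac1{(1+b_iu)(1+a_lu)(1+b_lu)},\qquad i\text{ a probe},\ l\text{ selected},$$

*whose coefficients have absolute sum at most $\kappa$. There is $C=C(d)$ such that, if $n\ge\kappa^2k^C$, every multilinear $\chi$ of degree less than $k$ satisfies*

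$$\max_i\|H_i^+-H_i^-\|\le k^2\mathcal E,\qquad\mathcal E:=\max_i\big(\|\min(H_i^+,0)\|+\|\max(H_i^-,0)\|\big),$$

*where the maxima are over probes.*

**Proof.** The argument is in the appendix.

Thus the signal of a low-degree polynomial is bounded by its sign errors.

**4.3 Proof of Proposition 4.**

*Step 1: an identity for low degrees.* We find a constant $L$ and a family $\mathcal Z\subset\mathcal A^S$, consisting of all orderings of one multiset, such that no multilinear $\chi$ of degree less than $k$ satisfies

$$s_p\,\chi(z^{p\to1})>0\quad\text{for all }z\in\mathcal Z\text{ and all }p\in S\text{ with }z_p\in\mathcal B.\tag{4.4}$$

If $m=1$, then $\chi$ is constant and $L=1$ suffices. Otherwise write $\mathcal A=\{f_1,\dots,f_m\}$. Take one probe $(b,b)$ for each $b\in\mathcal B$, and a group of $n$ copies of $(f_1,f_t)$ for each $t=2,\dots,m$.

By partial fractions, the functions $1/(1+bu)$ span all fractions with denominator $\prod_{\mathcal B}(1+bu)$ and numerator of degree at most $r-1$. The functions $1/(1+f_tu)$, $t\ge2$, likewise give all numerators of degree at most $m-2$. Hence the $\varrho_{il}$ span all series

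$$\frac{Q(u)}{\prod_{a\in\mathcal A}(1+au)\prod_{b\in\mathcal B}(1+bu)},\qquad\deg Q\le m+r-3=k-2.$$

The denominator is invertible, so these represent every series modulo $u^{k-1}$. Proposition 6 therefore applies with $\kappa$ independent of $n$. Fix $n$ large enough, and let $\mathcal Z$ consist of all orderings of these $2L$ levels. Equation 4.4 would give $\mathcal E=0$ and $H_i^+-H_i^->0$, contrary to that proposition.

Gordan's theorem states that if finitely many linear functionals cannot be made simultaneously positive, then some convex combination of them is zero. So there is a probability distribution $\lambda$ on the pairs $(z,p)$ in equation 4.4 with

$$\mathsf E_\lambda\big[s_p\,\chi(z^{p\to1})\big]=0\quad\text{whenever }\deg\chi<k.\tag{4.5}$$

Taking $\chi=1$ shows that $S_+$ and $S_-$ have equal weight. After averaging $\lambda$ over permutations within each of them, $p$ is uniform on $S$.

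*Step 2: choosing an outcome.* Suppose $P\ge N^{1/k}$ and $\mathsf E\operatorname{err}(F)<\delta$, where $\delta\le\delta_0/4$ will be chosen below. With probability at least $1/2$, we have $\operatorname{err}(F)\le\delta_0$ and every level occurs at least $cP$ times in each of $U_+,U_-$. In that case $\Omega(F)\ge1/(2N)$ by proposition 5.

Fix $z^0\in\mathcal Z$, and let $p_1$ be the first slot of $S_+$. Let $U$ be the set of positions in $U_+$ having the level that $z^0$ assigns to this slot. By Hoeffding's inequality,

$$\sum_{p\in U}F_p\Omega(F^{p\to1})=\mathsf E\Big[\omega(y)\sum_{p\in U}y_p\Big]\ge\frac{f_-|U|}2\big(\Omega(F)-e^{-cP}\big)\ge\frac{f_-|U|}4\,\Omega(F).$$

Each summand is at most $\Omega(F)$. At least a fraction $f_-/8$ of them are therefore at least $f_-\Omega(F)/8$. Since $L$ is constant, there is $c_1>0$, independent of $\delta$, such that with probability at least $c_1$,

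$$F_S=z^0,\qquad\Omega(F^{p_1\to1})\ge c\,\Omega(F)>0.\tag{4.6}$$

We discard two further events. By equation 4.3, the bound

$$\mathcal R\le CP^{-k/2}\sqrt{\Omega(F)}\tag{4.7}$$

fails with probability at most $c_1/4$ if $C$ is large. By exchangeability,

$$\mathsf P\big(F_S=z^0,\ \operatorname{err}(F[z])>\delta_0\text{ for some }z\in\mathcal Z\big)\le C\,\mathsf P(\operatorname{err}(F)>\delta_0)\le C\delta/\delta_0.\tag{4.8}$$

Choose $\delta$ so that this is at most $c_1/4$. There is then an outcome satisfying equations 4.6 and 4.7, with $\operatorname{err}(F[z])\le\delta_0$ for all $z\in\mathcal Z$.

*Step 3: comparing signal and noise.* At this outcome, proposition 5 gives $s_p\psi(F[z]^{p\to1})\ge0$ throughout the support of $\lambda$. Changing one level within $[f_-,f_+]$ multiplies the probability of any history by at least $\nu$. Hence

$$\Omega(F[z]^{p_1\to1})\ge\nu^{2L}\,\Omega(F^{p_1\to1})\ge c\,\Omega(F).$$

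The slot $p_1$ has weight $1/(2L)$. Proposition 5 and equations 4.2, 4.5, and 4.7 now yield

$$c\sqrt{\frac{\Omega(F)}N}\le\mathsf E_\lambda\big[s_p\psi(F[z]^{p\to1})\big]\le\mathcal R\le CP^{-k/2}\sqrt{\Omega(F)}.$$

Thus $P^k\le CN$. ∎

## 5 Other Stimulus Distributions

**5.1 An Interval of Coding Levels.** Fix $\rho>0$. Call a list *spread* if each subinterval of $[f_-,f_+]$ of length $\ell\ge1/\log P$ contains at least $\rho\ell P$ entries. Evenly spaced levels are an example. Here every pattern is a target, and $k$ is a free parameter.

**Proposition 7.** *There are constants $c,C>0$ such that:*

1. *For any list with $\log^2N\le P\le\exp(c\sqrt{\log N})$, some local rule recalls all patterns with probability at least $1-N^{-3}$.*
2. *For a spread list with $P\ge\exp(C\sqrt{\log N})$, no local rule separates all patterns with probability at least $1-N^{-3}$.*

**Proof.** For part 1, use $A(t)=t^{k+1}$ in proposition 2. Then $A[1,F_p]\ge1$, and the interference is at most $P(k+1)f_+^k$. This is at most $1/P$ for $k=\lceil C\log P\rceil$. By equation 3.4, $|\Gamma G|\le\Lambda:=e^5P^k$ everywhere, and $\Lambda\le N^{1/4}$ if $c$ is small. As before, $\bar x$ is bounded away from 0 and 1 except with probability $N^{-6}$. Proposition 1 applies to $\Phi=1/2+\Gamma G/(2\Lambda)$, with $\tau$ a constant multiple of $1/\Lambda$.

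For part 2, suppose $\mathsf E\operatorname{err}(F)\le N^{-3}$. Use section 4.1 with $k=\lceil\sqrt{\log N}\rceil$ and $L=\lfloor P^{1/4}\rfloor$. Let $b_l$ and $a_l$ be the levels in the $l$th slots of $S_+$ and $S_-$.

Divide $[f_-,f_+]$ into $2k$ equal intervals. With probability $1-o(1)$, each contains the levels of at least $cP/k$ positions of $U_+$ and of $U_-$. Since $L\gg k\log k$, with probability $1-o(1)$ the sample contains:

- $k-1$ probes, the $i$th having $b_i$ in interval $2i$;
- a further group of $n\ge P^{1/5}$ pairs with $|a_l-b_l|\ge(f_+-f_-)/3$.

We check the remaining hypothesis of proposition 6. Representing $u^\alpha$ amounts to solving

$$\sum_ic_i(-b_i)^j=t_j,\qquad0\le j\le k-2,$$

where the $t_j$ are the coefficients of $u^\alpha(1+a_lu)(1+b_lu)$, so $\sum|t_j|\le4$. Since $|b_i-b_{i'}|\ge c|i-i'|/k$, Lagrange interpolation gives

$$|c_i|\le\frac{4\cdot2^k}{\prod_{i'\ne i}|b_i-b_{i'}|}\le\frac{4\cdot2^k(k/c)^{k-2}}{(i-1)!\,(k-1-i)!}\le e^{Ck}.$$

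So $\kappa=e^{O(k)}$, and $n\ge\kappa^2k^C$ if the constant in part 2 is large enough.

Let $F^*$ result from $F$ by the random signs and placements of section 4.2. By exchangeability, $(x,x',S,F^*)$ has the same law as $(x,x',S,F)$. Markov's inequality and equation 4.3 therefore supply an outcome having the probes and group above, with

$$\mathsf E[\operatorname{err}(F^*)\mid x,x',S,F]\le4N^{-3},\qquad\mathcal R\le P^{-k/5}\le\frac1{2N}.$$

For every ordering $F^*$, we have $|X|\le N-2$, and $X\ge1$ except with probability $\operatorname{err}(F^*)$. Equation 4.1 gives

$$s_p\psi((F^*)^{p\to1})\ge\frac1N-C\operatorname{err}(F^*),\qquad p\in S.$$

Let $\Delta_i^\pm(\sigma)\in[0,1]$ be the average of $\operatorname{err}(F^*)$ over placements, with $\sigma_i=\pm1$. Its mean is at most $8N^{-3}$, so $\|\Delta_i^\pm\|\le3N^{-3/2}$. For the polynomial $\chi$ of equation 4.2,

$$\pm H_i^\pm\ge\frac1{2N}-C\Delta_i^\pm.$$

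It follows that $\mathcal E\le CN^{-3/2}$ and $\|H_i^+-H_i^-\|\ge1/(2N)$. This contradicts proposition 6, since $k^2=O(\log N)$. ∎

**5.2 Independently Drawn Levels.** We now use the stimulus distribution of Amit and Huang, in which the $F_p$ are independent with law $\mu$. The rule may depend on $\mu$ but not on the realized counts. They define capacity as the sum over ages of the retrieval probabilities. For two levels, this sum can be far larger than the number of patterns that can be stored reliably.

**Proposition 8.** *Fix $\mu$ with support $\{a,b\}$, where $0<a<b<1$.*

1. *For some $P\le\sqrt N$, there is a local rule whose recall probabilities, summed over the $P$ patterns, are at least $cN^{1/4}/\log N$.*
2. *For every fixed integer $k\ge1$ there are $C,\delta>0$ such that, if $P\ge CN^{1/k}$, every local rule fails to separate some pattern with probability at least $\delta$.*

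**Proof.** For part 1, apply proposition 3 with $\mathcal B=\{b\}$, $P=\lfloor c\sqrt N/\log^2N\rfloor$, and the list containing $\lfloor\mu(\{b\})P\rfloor$ copies of $b$. By Stirling's formula, the sampled levels form this list with probability at least $c/\sqrt P$. Given that event, at least $cP$ patterns are recalled with probability at least $1-N^{-3}$. The expected number recalled is at least $c\sqrt P$.

For part 2, repeat section 4.3 with $\mathcal B=\{a,b\}$ and $\mathcal Z=\{a,b\}^S$. Suppose a multilinear $\chi$ of degree less than $k$ satisfies equation 4.4. Since $\chi(z^{p\to1})=\chi(z)+(1-z_p)\partial_p\chi(z)$, on $\mathcal Z$ we have

$$\chi^2\le(\partial_p\chi)^2+(\partial_q\chi)^2,\qquad p\in S_+,\ q\in S_-.$$

Sum over $L$ disjoint pairs and average uniformly over $\mathcal Z$. Parseval's identity gives

$$L\,\mathsf E\chi^2\le\sum_{p\in S}\mathsf E(\partial_p\chi)^2\le\frac{4k}{(b-a)^2}\,\mathsf E\chi^2.$$

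For $L>4k/(b-a)^2$, this forces $\chi=0$, contradicting equation 4.4. We obtain equation 4.5 as before.

Given $x,x',S$ and the other levels, the probability of $F_S=z$ is now proportional to $\prod_{p\in S}\mu(\{z_p\})z_p(1-z_p)$. These probabilities are within a constant factor of each other, so equation 4.8 still holds. The rest of steps 2 and 3 is unchanged. ∎

Applying the rule in part 1 to the most recent $P$ inputs gives a stationary network with the same bound.

## 6 Discussion

The correlations caused by multiple coding levels can be overcome locally when the number of patterns at each level is known. The price is set by the number of distinct levels. An additional level raises the reciprocal of the capacity exponent by one if its patterns are only presented, and by two if they must also be recalled. Three counters and linear inhibition attain this exponent. Further metastates, time-dependent learning, and nonlinear global inhibition can improve capacity by at most a factor $O(\log^2N)$.

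The construction marks the limit of local learning and is not proposed as a biological mechanism. It is tuned to the exact levels and counts, and proposition 8 shows that the fluctuations in the counts under independent sampling already rule out reliable polynomial capacity. We have proved recall from incomplete cues, but not from cues containing nonselective neurons. The constants depend on the levels, so the results do not address the sparse regime $f\sim\log N/N$ or the network sizes used in simulations.

The upper bounds concern exact fixed points and small failure probabilities: a constant in propositions 4 and 8, and $N^{-3}$ in proposition 7. They do not cover neuron-specific thresholds, normalization across incoming synapses, or learning that depends on the postsynaptic field. We also do not know whether the exponent $1/4$ in proposition 8 is optimal. That bound comes from rare occasions on which many patterns are recalled together, so a large sum of retrieval probabilities need not indicate a reliable memory.

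## Appendix: Moment and Degree Estimates

**Proof of Proposition 5.** Condition on $x,x',F$, and put $n=N-2$ and $v=\mathsf EW_j^2$. Since $\mathsf P(X\ge1)\ge1/2$, we have $\mathsf EX^2\ge1/2$. A union bound also gives $nv\ge1/2$, which with equation 4.1 proves the first claim.

Let $Y=X-\mathsf EX$. Its summands are independent, centered, and bounded by 2, so

$$\mathsf EY^4\le3(\mathsf EY^2)^2+4\mathsf EY^2\le11(\mathsf EX^2)^2.$$

Consequently $\mathsf EX^4\le8(\mathsf EX)^4+8\mathsf EY^4\le96(\mathsf EX^2)^2$. Hölder's inequality gives $\mathsf E|X|\ge\sqrt{\mathsf EX^2}/10$. By Cauchy–Schwarz,

$$\mathsf EX=\mathsf E|X|-2\,\mathsf E\big[|X|\mathbf 1_{X\le0}\big]\ge\Big(\frac1{10}-2\sqrt{\delta_0}\Big)\sqrt{\mathsf EX^2}\ge\frac{\sqrt{nv}}{20}.$$

Divide by $nF_p$ and use equation 4.1. ∎

**Proof of Proposition 6.** Write $X\lesssim Y$ for $X\le k^CY$, with $C$ depending only on $d$.

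*Generating functions.* Average a monomial of $\chi$ over permutations within $S_+$ and $S_-$. The result is a constant times a product of two elementary symmetric polynomials. This product is a coefficient of

$$\prod_{p\in S_+}(1+z_pu)\prod_{p\in S_-}(1+z_pv).$$

The average of $\chi$ is therefore obtained by applying to this polynomial a fixed linear functional $\mathcal L$. We regard $\mathcal L$ as a functional on power series in $u,v$ that depends only on coefficients of total degree less than $k$. Put

$$\pi_l=\begin{cases}(1+b_lu)(1+a_lv),&\sigma_l=1,\\(1+a_lu)(1+b_lv),&\sigma_l=-1,\end{cases}\qquad\Pi=\prod_l\pi_l.$$

Then

$$H_i^+=\mathcal L\big[(1+u)(1+a_iv)\Pi/\pi_i\big],\qquad H_i^-=\mathcal L\big[(1+a_iu)(1+v)\Pi/\pi_i\big].$$

For a series $g$, define a function of $\sigma$ by

$$T[g]=\mathcal L[(u-v)g\Pi],\qquad\text{and let}\qquad M=\max_{\alpha+\beta\le k-2}\|T[u^\alpha v^\beta]\|.$$

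Only terms of $g$ of degree at most $k-2$ affect $T[g]$. Subtraction gives $H_i^+-H_i^-=(1-a_i)T[1/\pi_i]$. The coefficients of $1/\pi_i$ are bounded by 1 for every $\sigma$. Hence

$$\|H_i^+-H_i^-\|\le k^2M,\qquad\|H_i^+\|\le k^2M+\mathcal E.\tag{A.1}$$

The second bound uses $|H_i^+|\le|H_i^+-H_i^-|+|\min(H_i^+,0)|+\max(H_i^-,0)$. It suffices to prove $M\le\mathcal E$.

*Selecting pairs of small influence.* Let $D_l$ denote the value at $\sigma_l=1$ minus the value at $\sigma_l=-1$. Then

$$D_l\pi_l=(b_l-a_l)(u-v).\tag{A.2}$$

Each occurrence of a sign $\sigma_l$ thus carries a factor $u-v$. It follows that every function $H$ among the $H_i^+$ and the $T[u^\alpha v^\beta]$ has degree less than $k$ in $\sigma$. Parseval's identity gives $\sum_l\|D_lH\|^2\le4k\|H\|^2$.

There are at most $2k^2$ of these functions. Sum $\|D_lH\|^2/\|H\|^2$ over the nonzero ones and average over a group. Each group then contains a pair $l$ for which

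$$\|D_lH\|\le\sqrt{8k^3/n}\,\|H\|\quad\text{for all these functions }H.\tag{A.3}$$

Select one such pair from each group.

*Multiples of $u-v$.* For a selected $l$ and any monomial $g$, equation A.2 gives

$$D_lT[g]=(b_l-a_l)\,T[(u-v)g/\pi_l].$$

So $\|T[(u-v)g/\pi_l]\|\lesssim M/\sqrt n$. The polynomial $\pi_l$ is a sum of four monomials with coefficients bounded by 1. Expanding $u^\alpha v^\beta\pi_l$ and applying this bound to each term, we obtain

$$\|T[(u-v)u^\alpha v^\beta]\|\lesssim M/\sqrt n.$$

The difference $u^\alpha v^\beta-u^{\alpha+\beta}$ is $v-u$ times a sum of $\beta$ monomials. Therefore

$$\|T[u^\alpha v^\beta]-T[u^{\alpha+\beta}]\|\lesssim M/\sqrt n,\qquad\alpha+\beta\le k-2.\tag{A.4}$$

*Series in $u$ alone.* For a probe $i$ and a selected $l$, equation A.2 also gives

$$D_lH_i^+=(b_l-a_l)\,T[g_{il}],\qquad g_{il}=\frac{(1+u)(1+a_iv)}{\pi_i\pi_l}.$$

By equations A.1 and A.3, $\|T[g_{il}]\|\lesssim(M+\mathcal E)/\sqrt n$. The coefficients of $g_{il}$ of degree at most $k-2$ are bounded by $4k^2$, uniformly in $\sigma$. Equation A.4 lets us replace $v$ by $u$ term by term, with total error $\lesssim M/\sqrt n$. Since $g_{il}(u,u)=(1+u)\varrho_{il}(u)$,

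$$\|T[(1+u)\varrho_{il}]\|\lesssim(M+\mathcal E)/\sqrt n.$$

The hypothesis on the $\varrho_{il}$ now gives $\|T[(1+u)u^\alpha]\|\lesssim\kappa(M+\mathcal E)/\sqrt n$ for $\alpha\le k-2$. Modulo $u^{k-1}$,

$$u^\alpha=\sum_{j=0}^{k-2-\alpha}(-1)^j(1+u)u^{\alpha+j},$$

so the same estimate holds for $T[u^\alpha]$. One more use of equation A.4 yields

$$M\lesssim\frac{\kappa\,(M+\mathcal E)}{\sqrt n}.$$

If $n\ge\kappa^2k^C$ with $C$ large, then $M\le(M+\mathcal E)/2$. Thus $M\le\mathcal E$, and equation A.1 completes the proof. ∎
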